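# Personalized Reserve Prices under Bandit Feedback: The Cost of Exact Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller repeatedly runs a second-price auction with a personalized reserve for each of $n$ bidders and observes only her revenue. Niazadeh et al. (2023) showed that she can compete with half of the best fixed revenue in hindsight. We study the cost of competing with all of it over $T$ rounds. The single-bidder rate $T^{2/3}$ remains attainable with two bidders, but three bidders force regret $\tilde\Omega(T^{5/7})$. The minimax regret is $T^{3/4+o(1)}$ whenever $1\ll n\ll\log T$, and $T^{1-o(1)}$ whenever $n\gg\log T$. The lower bounds hold for i.i.d. valuation profiles and unlimited computation. The upper bounds hold against an oblivious adversary.

*Key words:* Reserve price optimization, Bandit feedback, Minimax regret, Blackwell approachability.

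## 1. Introduction

We study a seller who learns personalized reserve prices from revenue alone. Niazadeh et al. (2023) treat this problem as an application of their offline-to-online framework. They obtain $\tilde O(n^{3/5}T^{4/5})$ regret against half of the revenue of the best fixed reserve vector.

Both the rate and the factor $1/2$ invite improvement. Quinn and Aggarwal (2026) reduce the $\frac12$-regret to $O(n^6\log T)$, and obtain $O(n^{3/4}T^{3/4})$ regret at the factor $(n+1)/(2n+1)$. Under full information, the only reason to accept a factor below one is computational, since exponential weights on a grid has exact regret $O(\sqrt{nT\log T})$. This leads to our questions:

> *With unlimited computation, can the approximation factor also be removed under bandit feedback? What is the best possible rate, and how does it depend on the number of bidders?*

To our knowledge, the best previous lower bound on exact regret is the single-bidder bound $\Omega(T^{2/3})$ of Kleinberg and Leighton (2003). The best previous adversarial upper bound is $\tilde O(T^{(n+1)/(n+2)})$, from treating every grid point as an arm. Table 1 summarizes our results.

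**Lower bounds beyond $T^{2/3}$.** Our main result is that the regret exponent is at least $5/7$ for three bidders, and at least $\frac34-\frac1{4n+8}$ for every $n\ge3$. We hide a slightly better reserve vector among many optimal ones. Every query that helps to locate it faster than trying the candidates one by one loses revenue.

**Matching upper bounds.** We give an algorithm with regret $T^{3/4+o(1)}$ for all $n=o(\log T)$, so the limit $3/4$ is exact. For two bidders we obtain $\tilde O(T^{2/3})$, so the third bidder is the first to change the exponent.

**A threshold at $\log T$ bidders.** Beyond this threshold the regret is almost linear. In particular, no exact-regret bound of the form $2^{o(n)}T^{1-c}$ with $c>0$ is possible.

**Table 1.** Minimax exact regret under bandit feedback.

| Bidders | Lower bound | Upper bound |
|---|---|---|
| $n\le2$ | $\Omega(T^{2/3})$ (known) | $\tilde O(T^{2/3})$ (Theorem 4) |
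| $n=3,4,5$ | $\tilde\Omega(T^{5/7})$ (Theorem 1) | $\tilde O(T^{3/4})$ (Theorem 3) |
| fixed $n\ge6$ | $\tilde\Omega(T^{3/4-1/(4n+8)})$ | $\tilde O(T^{3/4})$ |
| $1\ll n\ll\log T$ | $T^{3/4-o(1)}$ | $T^{3/4+o(1)}$ |
| $n\gg\log T$ | $T^{1-o(1)}$ (Theorem 2) | $T$ |

We do not determine the exact exponent for fixed $n\ge3$, and we make no claim about running time.

### 1.1. Further Related Work

*Reserve prices.* Roughgarden and Wang (2019) prove that the offline problem is APX-hard and give a full-information algorithm at the factor $1/2$. Nguyen (2020) also studies $\frac12$-regret under bandit feedback.

*Threshold feedback.* Castiglioni et al. (2026a) learn a multivariate distribution function from one-bit queries. They deduce $T^{3/4}(\log T)^{O(n)}$ regret for fixed-price mechanisms with i.i.d. profiles, and later improve the exponent in two dimensions (2026b). Our Lemma 5 is a range-tree decomposition closely related to theirs. We use it against an adversary, and our count of boxes remains useful up to $n=o(\log T)$.

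*Costly exploration.* The idea of making informative actions expensive underlies the $T^{3/4}$ lower bounds for bilateral trade of Cesa-Bianchi et al. (2023) and Chen et al. (2025). An auction gives richer feedback, because a payment can identify the winner or disclose the runner-up's bid. Our construction must conceal the optimum from both.

*Tools.* We use the hyperbolic-cross truncation of Smolyak (1963), and the parity construction familiar from statistical query lower bounds. Our algorithm combines the reduction of approachability to online learning (Abernethy et al. 2011) with a minimax choice of exploration (Lattimore and Szepesvári 2020).

**Organization.** Section 2 gives the model. Sections 3 and 4 prove the lower bounds. Section 5 presents the algorithms, with two constructions deferred to the appendix.

## 2. Preliminaries and Notations

Let $v,r\in[0,1]^n$ be values and reserves. Bidder $i$ *clears* if $v_i\ge r_i$. The highest clearing bidder wins and pays the larger of her reserve and the second-highest clearing value. A clearing loser's reserve is at most that second value. Hence the revenue is
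$$f(r,v)=\max\{\text{highest reserve of a clearing bidder},\ \text{second-highest clearing value}\},\tag{1}$$
where a missing term is zero.

An adversary fixes $v_1,\dots,v_T$. In round $t$ the seller chooses $r_t$ and observes only $f(r_t,v_t)$. The minimax regret is
$$R_n(T)=\inf_{\text{seller}}\ \sup_{v_1,\dots,v_T}\Big\{\sup_r\sum_{t}f(r,v_t)-\mathbb E\sum_tf(r_t,v_t)\Big\}.$$
Bidders of value zero do not affect (1), so $R_n(T)$ is nondecreasing in $n$. A lower bound against the best expected revenue for i.i.d. profiles also bounds $R_n(T)$ from below. Values within a profile may be correlated.

We write $\log$ for the base-2 logarithm and $\mu(g)=\int g\,d\mu$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log T$ for fixed $n$.

## 3. Lower Bound for Three or More Bidders

**Theorem 1.** *Let $n\ge3$, $T\ge4$ and $q=\max\{4,\lfloor n/2\rfloor+2\}$. For an absolute constant $C$,*
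$$R_n(T)\ge(\log T)^{-Cn}\,T^{\frac34-\frac1{8q-4}}.$$
*The bound holds for i.i.d. profiles, even if the seller also observes the winner.*

In this section $X\lesssim Y$ means $X\le(\log T)^{Cn}Y$ for an absolute constant $C$. By monotonicity, we may assume that $n=3$ or that $n$ is even. Let $m$ be the least power of two with $m^{4q-2}\ge T$, and let $S=m^q$. Then $T\gtrsim m^{4q-2}$, and it suffices to prove regret $\gtrsim m^{3q-2}$.

### 3.1. Overview of the Construction

The base instance has about $m^{2q-2}$ optimal reserve vectors. We want to improve one of them by about $1/S$ and leave the others unchanged. Doing so directly would remove mass $1/S$ from individual profiles, whose probabilities are far smaller.

To avoid this, we give some bidders a *twin*. At every optimal vector, the reserves of a bidder and her twin move in opposite directions. A profile's effect can then be cancelled by adding mirrored profiles and removing mass only where there is enough of it. We then subtract the low-frequency part of this correction, which makes it hard to detect at all other reserve vectors.

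### 3.2. The Base Instance

Bidder $i$ has a *level* $a_i\in\{0,\dots,M_i\}$, where
$$M_1=M_2=m^2,\qquad M_3=\begin{cases}S&n=3\\ S/m&n\ge4,\end{cases}\qquad M_i=m\quad(i\ge4).$$
Let $J=\{1\}\cup\{k\text{ even}:4\le k\le n-2\}$. For $k\in J$, bidder $k+1$ is the twin of bidder $k$. Let $P$ be the set of bidders who are not twins, and let $\Omega=\prod_{i\in P}[M_i]$. Then $P\setminus J=\{3\}\cup\{n\}$, and
$$\prod_{i\in P\setminus J}M_i=S,\qquad|\Omega|=m^{2q-2}.\tag2$$

Let $\beta=\bigotimes_i\beta_i$, where $\beta_i=\frac14\delta_0+\frac12\mathrm{Unif}[M_i]+\frac14\delta_{M_i}$. For $x\in[M_i]$, put $G_i(x)=\beta_i\{a_i\ge x\}\in(\frac14,\frac34]$. Let $c_i=4^{-i-1}$ and $W_i=\sum_{j=i}^nc_j$. Level $0$ has value zero, and level $x\ge1$ has value
$$\rho_i(x)=W_{i+1}+c_i/G_i(x).$$
These values lie in $(0,1)$ and increase in steps of at most $1/M_i$. They also satisfy
$$\rho_j(\cdot)<W_i<W_i+c_i/3\le\rho_i(\cdot)\qquad(j>i).\tag3$$

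Given $r$, let $x_i$ be the least positive level with $\rho_i(x_i)\ge r_i$, or $M_i+1$ if there is none. We use four terms:

- Bidder $i$ is *active* if $a_i\ge x_i$.
- Bidder $i$ is *low* if $r_i<W_i$. In that case $x_i=1$.
- The vector $x$ is *aligned* if $x\in\prod_i[M_i]$ and $x_k+x_{k+1}=M_k+2$ for every $k\in J$.
- The vector $r$ is *regular* if $x$ is aligned and no bidder is low.

By (3), the first active bidder wins, and she pays her reserve unless she is low.

**Lemma 1.** *There is a distribution $\mu_0\ge\frac34\beta$ for which $\Delta(r)=W_1-\mu_0(f(r,\cdot))$ is nonnegative and satisfies:*

1. *$\Delta(r)=0$ if $x$ is aligned and $r_i=\rho_i(x_i)$ for all $i$;*
2. *$\Delta(r)\gtrsim m^{-2}$ if $r$ is not regular;*
3. *$\Delta(r)\gtrsim1$ if some bidder is low.*

*Proof.* For $y\in\prod_i[M_i]$, let $f_y$ be the revenue at the reserves $(\rho_i(y_i))_i$. Since $G_i\rho_i+(1-G_i)W_{i+1}=W_i$, backward induction gives $\beta(f_y)=W_1$.

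We now penalize misalignment. Fix $k\in J$ and write $M=M_k$. On $[M]^2$ define
$$h_k(y,y')=-|y+y'-M-2|/M,\qquad\psi(y,y')=h_k(y,y')/\rho_{k+1}(y'),$$
and set $\psi=0$ elsewhere. Let $\partial$ denote a forward difference. The signed measure $\sigma_k$ puts mass $-\partial_1\partial_2\psi(a,a')$ on the profile in which bidders $k,k+1$ have levels $a,a'\in\{0,\dots,M\}$ and all others have level zero.

Telescoping gives $\sigma_k\{a<y,\,a'<y'\}=-\psi(y,y')$ for $y,y'\in[M+1]$. Thus both marginals of $\sigma_k$ vanish, and $\sigma_k\{a<y,\,a'\ge y'\}=\psi(y,y')$. It follows that $\sigma_k(f_y)=h_k(y_k,y_{k+1})$.

We claim that $-\sigma_k\lesssim\beta$. Since $h_k$ is concave in $y+y'$, we have $\partial_1\partial_2h_k\le0$. For $1\le a,a'<M$, the product rule then gives
$$\partial_1\partial_2\psi\le|\partial_1h_k|\,|\partial(1/\rho_{k+1})|\lesssim M^{-2}.$$
If exactly one of $a,a'$ lies in $\{0,M\}$, the mass is a first difference of $\psi$, of size $\lesssim1/M$. If both do, its size is $\lesssim1$. In each case this is $\lesssim$ the $\beta$-probability of the profile, which proves the claim.

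Hence, for some $\theta\gtrsim1$, the distribution $\mu_0=\beta+\theta\sum_k\sigma_k$ is at least $\frac34\beta$. It satisfies
$$\mu_0(f_y)=W_1+\theta\sum_{k\in J}h_k(y_k,y_{k+1}).$$
This equals $W_1$ for aligned $y$, and is at most $W_1-\theta/m^2$ otherwise.

For a general $r$, put $y_i=\min\{x_i,M_i\}$. Then $f(r,\cdot)\le f_y$ pointwise, by (3). Suppose that $i$ is low or that $x_i=M_i+1$. The difference is then at least $c_i/3$ on the profile where $i$ has level $M_i$ and all others have level zero. That profile has probability at least $\frac34\cdot4^{-n}$. All claims follow. ∎

We give the seller a signal that determines both the revenue and the winner. It names the first active bidder $i$, or reports that there is none. If $i$ is low, it also names the second active bidder $j$ and her level $b$, or reports that there is none.

Call the set of profiles producing a given signal a *cell*. Every cell is a product of intervals of levels. A nonempty cell $E$ satisfies
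$$\beta(E)\ge4^{-n}/M_j\ \text{ if it has type }(i,j,b),\qquad\beta(E)\ge4^{-n}\ \text{ otherwise.}\tag4$$

### 3.3. The Perturbed Instances

Equip $\Omega$ with the uniform distribution. A *box* is a product of intervals.

**Lemma 2.** *There is a matrix $\Pi$ acting on functions on $\Omega$ such that:*

1. *$|\Pi(a,a')|\lesssim S/|\Omega|$ and $\sum_{a'}|\Pi(a,a')|\lesssim1$;*
2. *$\Pi$ fixes every function of a set $K$ of coordinates with $\prod_{i\in K}M_i\le S$;*
3. *$\|(I-\Pi)\mathbf 1_B\|_2^2\lesssim1/S$ for every box $B$.*

*Proof.* In coordinate $i$, let $E_j$ average over each of the $2^j$ dyadic intervals of equal length, for $0\le j\le\log M_i$. Let $\Pi_j=E_j-E_{j-1}$, with $E_{-1}=0$. These are mutually orthogonal projections that sum to the identity. The entries of $\Pi_j$ are at most $2^j/M_i$ in absolute value, and its absolute row sums are at most 2.

For $j\ge1$, the image under $\Pi_j$ of an interval's indicator is bounded by 1. It is supported on at most two intervals of relative length $2^{1-j}$. Its squared norm is therefore at most $4\cdot2^{-j}$, and this bound also holds for $j=0$.

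Let $\Pi$ be the sum of $\bigotimes_i\Pi_{j_i}$ over all vectors with $\sum_ij_i\le\log S$. There are $\lesssim1$ vectors $(j_i)$ in total, so the bounds above give parts 1 and 3. A function as in part 2 has no component with $\sum_ij_i>\log S$. ∎

For $a\in\Omega$ and $k\in J$, define three profiles:

- In $u^k(a)$, all twins and all members of $J$ smaller than $k$ have level zero. Every other bidder $i$ has level $a_i$.
- $\dot u^k(a)$ is $u^k(a)$ with bidder $k$ moved to level zero.
- $\ddot u^k(a)$ is $\dot u^k(a)$ with the twin $k+1$ moved to level $M_k+1-a_k$.

Define the signed measures
$$\Phi_a=\sum_{k\in J}\big(\delta_{u^k(a)}+\delta_{\ddot u^k(a)}-\delta_{\dot u^k(a)}\big),\qquad H_a=\Phi_a-\sum_{a'}\Pi(a,a')\Phi_{a'}.$$
For any event $E$, the function $a\mapsto H_a(E)$ is the image of $a\mapsto\Phi_a(E)$ under $I-\Pi$.

The *candidates* are the aligned vectors $w$ with all $w_i\ge2$. Their number is $N=\prod_{i\in P}(M_i-1)\ge\max\{3,2^{-n}|\Omega|\}$. Write $\operatorname{avg}_w$ for the average over candidates. Put
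$$C(w)=\prod_{i\in P}\{w_i-1,w_i\},\qquad D_w=\bigotimes_{i\in P}(\delta_{w_i-1}-\delta_{w_i}),\qquad\nu_w=-D_w+\sum_{a\in C(w)}H_a,$$
where $D_w$ places all twins at level zero.

**Lemma 3.** *The measures $\nu_w$ have the following properties.*

1. *$\nu_w$ has total mass zero, $\|\nu_w\|_1\lesssim1$, and $-\nu_w\lesssim S\beta$.*
2. *If $r$ is regular, $\nu_w$ gives mass $\mathbf 1[x=w]$ to the cell where $n$ is the first active bidder. It gives mass $-\mathbf 1[x=w]$ to the cell with no active bidder, and zero to all other cells.*
3. *For every $r$ and every cell $E$, $\operatorname{avg}_w\nu_w(E)^2\lesssim1/S$.*
4. *$\nu_w(E)=0$ for every cell of type $(i,j,b)$ with $j\le3$.*

*Proof.* *Part 1.* The total mass of $\Phi_a$ does not depend on $a$, so $H_a$ has mass zero. So does $D_w$. The norm bound follows from Lemma 2(1).

If $k'$ is the successor of $k$ in $J$, then $\dot u^k=u^{k'}$. The sum defining $\Phi_a$ therefore telescopes, and
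$$\Phi_a\ge\delta_{u^1(a)}-\delta_{\dot u^{\max J}(a)}.$$
The positive terms absorb $-D_w$, because $\sum_{a\in C(w)}\delta_{u^1(a)}\ge D_w$. In the negative term, only the bidders of $P\setminus J$ have positive levels. By (2), that profile has $\beta$-probability at least $4^{-n}/S$.

It remains to bound the terms involving $\Pi$. For uniform $a'$, each profile in $\Phi_{a'}$ has independent coordinates, each either zero or uniform on $[M_i]$. Its law is thus at most $4^n\beta$. Lemma 2(1) now gives $|\sum_{a'}\Pi(a,a')\Phi_{a'}|\lesssim S\beta$.

*Part 2.* Let $F_i$ be the event that bidders $1,\dots,i$ are inactive. Consider the $k$th summand of $\Phi_a(F_i)$. If $i\ge k+1$, it contains the factor
$$\mathbf 1[a_k<x_k]+\mathbf 1[M_k+1-a_k<x_{k+1}]-1,$$
which is zero because $x$ is aligned.

If $i\le k$, the summand depends only on $a_1$ when $k=1$, and only on $(a_3,a_k)$ when $k\ge4$. We have $M_1\le S$ and $M_3M_k=S$, so $\Pi$ fixes the summand. Hence $H_a(F_i)=0$ for all $i$.

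Since $n\in P$, we have $D_w(F_i)=0$ for $i<n$. Also $D_w(F_n)=\prod_{i\in P}\mathbf 1[x_i=w_i]=\mathbf 1[x=w]$. The cells are $F_{i-1}\setminus F_i$ and $F_n$, so the claim follows.

*Part 3.* The function $a\mapsto\Phi_a(E)$ is a signed sum of at most $3n$ box indicators. By Lemma 2(3), $H_a(E)$ has mean square $\lesssim1/S$ over $\Omega$. Each of the $2^{|P|}$ corners of $C(w)$ is an injective function of $w$, and $N\gtrsim|\Omega|$. So the same bound holds for the mean square of $\sum_{a\in C(w)}H_a(E)$ over $w$.

Finally, $|D_w(E)|\le1$, and $D_w(E)\ne0$ for at most $2^n$ candidates. This term contributes $\lesssim1/N\lesssim1/S$.

*Part 4.* Here $i\in\{1,2\}$ is low, so she is active exactly when her level is positive. In each of $u^k(a),\dot u^k(a),\ddot u^k(a)$, at most one of bidders 1 and 2 has a positive level, and which one does not depend on $a$. So membership in $E$ is either impossible or equivalent to $a_3=b$. Lemma 2(2) gives $H_a(E)=0$. Since membership does not depend on $a_1$, also $D_w(E)=0$. ∎

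### 3.4. Regret Analysis

*Proof of Theorem 1.* Let $\varepsilon=(\log T)^{-C_0n}/S$, where the absolute constant $C_0$ is large compared with the constants above. Put $\mu_w=\mu_0+\varepsilon\nu_w$. By Lemma 3(1), this is a distribution with $\mu_w\ge\beta/2$. By Lemma 1(2), we also have $\varepsilon\|\nu_w\|_1\le\Delta(r)$ for every irregular $r$.

*Step 1: the seller must find $w$.* Under $\mu_w$, the reserves $(\rho_i(w_i))_i$ earn $W_1+\varepsilon\rho_n(w_n)$, by Lemma 3(2). A regular $r$ with $x=w$ earns no more than this. Every other $r$ earns at most $W_1$.

Let $T_w$ count the rounds with regular $r$ and $x=w$. The regret under $\mu_w$ is then at least
$$\varepsilon c_n\,(T-\mathbb E_wT_w).\tag5$$

*Step 2: information costs revenue.* Let $K_w(r)$ be the Kullback–Leibler divergence of the signal's law under $\mu_0$ from its law under $\mu_w$. Bounding it by the $\chi^2$ divergence gives
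$$K_w(r)\le2\varepsilon^2\sum_E\nu_w(E)^2/\beta(E),$$
where the sum is over nonempty cells. Lemma 3 and (4) give three cases.

- If $r$ is regular, then $\operatorname{avg}_wK_w(r)\lesssim\varepsilon^2/N$.
- If $r$ is irregular and no bidder is low, there are at most $n+1$ cells, and the average is $\lesssim\varepsilon^2/S$.
- If some bidder is low, the additional cells of type $(i,j,b)$ contribute only when $j\ge4$. There are at most $n^2m$ of these, each with $\beta(E)\gtrsim1/m$. The average is $\lesssim\varepsilon^2m^2/S$.

By Lemma 1, in all three cases
$$\operatorname{avg}_wK_w(r)\lesssim\varepsilon^2\Big(\frac1N+\frac{m^2\Delta(r)}S\Big).$$

*Step 3: conclusion.* Let $R_0=\mathbb E_0\sum_t\Delta(r_t)$ be the regret under $\mu_0$. If $R_0\ge m^{3q-2}$, we are done. Otherwise, the chain rule gives, for the laws of the transcript,
$$\operatorname{avg}_w\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\lesssim\varepsilon^2\Big(\frac TN+\frac{m^2R_0}S\Big)\lesssim\varepsilon^2m^{2q}=(\log T)^{-2C_0n}.$$
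For large $C_0$, the left side is at most $1/50$. Pinsker's and Jensen's inequalities then give
$$\operatorname{avg}_w\mathbb E_wT_w\le T/N+T/10\le T/2.$$
By (5), the regret under some $\mu_w$ is at least $\varepsilon c_nT/2\gtrsim m^{3q-2}$. ∎

## 4. Lower Bound for Many Bidders

**Theorem 2.** *If $\binom nk\ge4(n+1)T$, then $R_n(T)\ge T/(4(2^k+n))$. The bound holds for i.i.d. profiles with values in $\{0,\frac12,1\}$.*

*Proof.* Let $p=1/(2^k+n)$. For each $i$, with probability $p$, bidder $i$ has value 1 and all others have value 0. With the remaining probability $2^kp$, a random set $X$ of bidders has value $\frac12$ and all others have value 0.

In the base instance, $X$ is uniform. For each $k$-set $O$, instance $O$ conditions $X$ on $|X\cap O|$ being odd.

Given $r$, let $L=\{i:r_i\le\frac12\}$. In instance $O$, the set $X\cap L$ is uniform if $O\not\subseteq L$, and is nonempty otherwise. So the expected revenue is at most
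$$p\Big(n+2^{k-1}-\tfrac12\big(|L|+2^{k-|L|}\mathbf 1[O\not\subseteq L]\big)\Big),$$
with equality for reserves in $\{\frac12,1\}$. The inner expression equals $k$ when $L=O$, and is at least $k+1$ otherwise. Each round with $L\ne O$ therefore costs at least $p/2$.

If $O\not\subseteq L$, the revenue has the same law as in the base instance. If $O\subseteq L$, the law of $X\cap L$ has density 0 or 2 relative to the uniform law. The revenue is $\frac12$ whenever $|X\cap L|\ge2$. So the two revenue laws differ in total variation by at most $(|L|+1)2^{-|L|}$.

At most $2^{|L|}$ sets $O$ lie in $L$. Averaged over $O$, the distance in one round is thus at most $(n+1)/\binom nk$. Coupling round by round, the average distance between transcripts is at most $1/4$.

In the base instance, the fraction of rounds with $L=O$ averages at most $1/\binom nk\le1/4$. Hence in some instance $O$, the seller plays $L\ne O$ in at least $T/2$ rounds in expectation. ∎

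## 5. Online Algorithms under Bandit Feedback

Let $m=2^s$ now denote a grid size. By (1), rounding reserves down to multiples of $1/m$ loses at most $1/m$. At grid reserves, rounding the values down simply rounds the revenue down. At a total cost of $2T/m$, we may therefore assume that reserves and values lie in $\mathcal G=\{0,\dots,m\}^n$, in units of $1/m$.

Write the loss as
$$\ell(r,v)=1-f(r,v)=\frac1m\sum_{\tau=1}^mg_\tau(r,v),\qquad g_\tau(r,v)=\mathbf 1[f(r,v)<\tau/m].$$
Playing $r$ reveals every $g_\tau(r,v)$. With $I=I_\tau(r)=\{i:r_i\ge\tau\}$, equation (1) gives
$$g_\tau(r,v)=\mathbf 1\big[\text{at most one }i\notin I\text{ has }v_i\ge\tau\big]\prod_{i\in I}\mathbf 1[v_i<r_i].\tag6$$
For a distribution $\mu$ on $\mathcal G$, let $\ell^*=\min_r\mu(\ell(r,\cdot))$, and define the *gap* $\Delta(r)=\mu(\ell(r,\cdot))-\ell^*$.

### 5.1. Overview of the Algorithm

The seller estimates a lower bound on the loss of every reserve vector from a small set of test vectors.

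**Definition 1.** Let $A,B\ge1$. An *$(A,B)$-certificate* for $\mu$ consists of test sets $X_\tau\subseteq\mathcal G$ and integer combinations $\underline g_\tau(r,v)=\sum_{x\in X_\tau}c_{\tau,r}(x)g_\tau(x,v)$ such that, for all $\tau$ and $r$:

1. $\underline g_\tau(r,v)\le g_\tau(r,v)$ for every $v\in\mathcal G$;
2. $\mu\big(g_\tau(r,\cdot)-\underline g_\tau(r,\cdot)\big)\le\Delta(r)+A/m$;
3. $\sum_x|c_{\tau,r}(x)|\le A$;
4. $\sum_{x\in X_\tau}(\Delta(x)+1/m)\le B$.

A *plan* is a certificate for some $\mu$, together with a $\mu$-optimal grid vector. There are finitely many plans.

To execute a plan, draw $\tau$ uniformly and play each $x\in X_\tau$ with probability $1/(mB)$. By condition 4, these probabilities sum to at most one. After test $x$, set $\hat\ell(r)=mB\,c_{\tau,r}(x)g_\tau(x,v)$ for every $r$. With the remaining probability, play the optimal vector and set $\hat\ell=0$.

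The algorithm runs exponential weights on $\hat\ell$. It chooses a mixture of plans in each round, as described in the next proof.

### 5.2. Regret Analysis

**Lemma 4.** *If every $\mu$ has an $(A,B)$-certificate, then*
$$R_n(T)\le(A+4)T/m+A^2Bm^2n\ln(m+1).$$

*Proof.* For every plan and every $v$, the mean $\underline\ell(r,v)$ of $\hat\ell(r)$ is at most $\ell(r,v)$. Moreover, $|\hat\ell(r)|\le AmB$ and $\mathbb E\hat\ell(r)^2\le A^2mB$.

Let $L(v)$ be the plan's expected loss. A plan for $\mu$ satisfies $\mu(L)\le\ell^*+1/m$ by condition 4. By condition 2, it also satisfies $\mu(\underline\ell(r,\cdot))\ge\ell^*-A/m$ for every $r$.

Let $p_t$ be the current distribution of exponential weights. By the minimax theorem, some mixture of plans satisfies
$$\mathbb E\big[L(v)-\langle p_t,\underline\ell(\cdot,v)\rangle\big]\le(A+1)/m\qquad\text{for every }v.$$
Execute this mixture. With step size $\eta=1/(A^2Bm^2)$, we have $\eta|\hat\ell|\le1$. The standard bound for exponential weights then gives, for every $r$,
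$$\sum_t\langle p_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(r)\le\frac{\ln|\mathcal G|}\eta+\eta\sum_t\langle p_t,\hat\ell_t^2\rangle.$$
The last term has expectation at most $T/m$. Take expectations, use $\underline\ell\le\ell$, and add the rounding cost. ∎

The appendix constructs certificates that give the following bounds.

**Theorem 3.** *For all $n$ and $T\ge2$, with $s=\lceil\frac14\log T\rceil$,*
$$R_n(T)\le2^{O(n)}\binom{n+s}{n}^3T^{3/4}\log T.$$

**Theorem 4.** *$R_2(T)=\tilde O(T^{2/3})$.*

**Corollary 1.** *As $T\to\infty$:*

1. *For fixed $n$, $R_n(T)=T^{2/3+o(1)}$ if and only if $n\le2$.*
2. *If $n\to\infty$ and $n=o(\log T)$, then $R_n(T)=T^{3/4+o(1)}$.*
3. *If $n/\log T\to\infty$, then $R_n(T)=T^{1-o(1)}$. Moreover, no bound $R_n(T)\le2^{o(n)}T^{1-c}$ holds with $c>0$.*

*Proof.* Part 1 follows from Theorems 1 and 4, and from the bound $R_1(T)=\Omega(T^{2/3})$ of Kleinberg and Leighton (2003).

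For the lower bound in part 2, apply Theorem 1 with $\min\{n,\lfloor\sqrt{\log T}\rfloor\}$ bidders. The upper bound follows from Theorem 3, since $\binom{n+s}n\le(e(1+s/n))^n=T^{o(1)}$.

For part 3, fix $K\ge8$. Take $n'=\lceil K\log T\rceil$ and $k=\lceil2\log T/\log K\rceil$. For large $T$, we have $\binom{n'}k\ge K^k\ge T^2\ge4(n'+1)T$. Theorem 2 gives $R_{n'}(T)=\Omega(T^{1-2/\log K})$. Both claims follow because $K$ is arbitrary. ∎

## Appendix A. Proof of Theorem 3

**Lemma 5.** *Let $C$ be a finite integer box carrying mass at most $2^t/m$. Designate $d$ of its coordinates as free, and let $\Gamma_{t,d}=\binom{t+d}d$. There is a family of at most $2^t\Gamma_{t,d}$ sub-boxes with the following property. Every set $\{u\in C:u_i<x_i\text{ for all free }i\}$ contains a disjoint union of at most $\Gamma_{t,d}$ members that covers all but at most $\Gamma_{t,d}/m$ of its mass.*

*Proof.* If $d=0$, take $\{C\}$. If $t=0<d$, take the empty family.

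Otherwise, choose a free coordinate $i$ and a median $c$ of it. Apply induction with $(t-1,d)$ to each of $C\cap\{u_i<c\}$ and $C\cap\{u_i>c\}$. Apply it with $(t,d-1)$ to $C\cap\{u_i\le c\}$, where $i$ is no longer free. Take the union of the three families.

If $x_i\le c$, the target set lies in the first box. Otherwise it splits between the other two, and its constraint on $u_i$ is vacuous in the third. All bounds follow from $\Gamma_{t,d}=\Gamma_{t-1,d}+\Gamma_{t,d-1}$. ∎

*Proof of Theorem 3.* Let $\Gamma=\binom{s+n}n$. Fix $\mu$, $\tau$ and $I\subseteq[n]$, and put $u_i=\max\{v_i,\tau-1\}$ for $i\in I$. Apply Lemma 5 to the law of $u$ restricted to $\{\tau-1,\dots,m-1\}^I$, with $t=s$ and all coordinates free.

Suppose $I_\tau(r)=I$. The product in (6) equals $\mathbf 1[u<r_I]$, with the inequality taken coordinatewise. The lemma bounds it from below by a sum of at most $\Gamma$ box indicators, with expected error at most $\Gamma/m$.

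Expand each box by inclusion–exclusion into at most $2^n$ terms $\pm\mathbf 1[u<x]$, with $x\in\{\tau-1,\dots,m\}^I$. A term with some $x_i=\tau-1$ vanishes. Any other term, multiplied by the first factor in (6), equals $\pm g_\tau(x,v)$, where $x$ is extended by zeros outside $I$.

Collecting these tests over all $I$ gives a certificate with $A=2^n\Gamma$ and $B=2\cdot4^nm\Gamma$. Lemma 4 with $T^{1/4}\le m<2T^{1/4}$ completes the proof. ∎

## Appendix B. Proof of Theorem 4

With two bidders, every test can be made nearly as profitable as the vectors that it serves.

*Exchanging coordinates.* Fix $\mu$. Draw $v\sim\mu$ and, independently, $\sigma$ uniform on $[m]$. Let $\lambda$ be the sum of the laws of the four points
$$(v_1,v_2),\quad(v_1,\sigma-1),\quad(\sigma-1,v_2),\quad(\sigma-1,\sigma-1).$$
Then $\lambda\ge\mu$, and $\lambda$ has mass 4. For an integer interval $U$, let $U^\circ=U\setminus\{\max U\}$. The *weight* of a rectangle $U\times V$ is $\lambda(U^\circ\times V^\circ)$.

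By (6), $g_\sigma(r,v)$ depends on $r_i$ only through $\mathbf 1[v_i<r_i]$ and $\mathbf 1[\sigma-1<r_i]$. So its mixed difference over the corners of $U\times V$ vanishes unless one of the four points lies in $U^\circ\times V^\circ$. That difference is at most 2 in absolute value. Since gaps are nonnegative, any grid vectors $r,r'$ in a rectangle $K$ satisfy
$$\Delta(r_1,r_2')\le\Delta(r)+\Delta(r')+2\,\mathrm{weight}(K).\tag7$$

*Reduction to one scale.* Let $\kappa=2s+7$. Fix $\tau$, $I\subseteq\{1,2\}$ and $\delta\in\{1/m,2/m,4/m,\dots,1\}$. Define
$$\mathcal A=\{r:I_\tau(r)=I,\ \Delta(r)\le2\kappa\delta\}.$$
We will construct $O(s/\delta)$ tests, each of gap $O(s\delta)$. For every $r\in\mathcal A$, a signed sum of at most $\kappa$ of these tests will bound $g_\tau(r,\cdot)$ from below, with expected error at most $\kappa\delta$.

This suffices. Assign each $r$ to the smallest $\delta$ with $\Delta(r)\le2\kappa\delta$. Its error is then at most $\Delta(r)+\kappa/m$. Summing over the scales gives a certificate with $A=\kappa$ and $B=O(s^3)$. Lemma 4 with $m=\Theta(T^{1/3})$ proves the theorem.

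*The cases $|I|\le1$.* Let $L=\{0,\dots,m+1\}$ and $d=\log(4/\delta)\le s+2$. Split $L$ recursively at medians to depth $d$. This gives a binary tree of intervals in which, for each node $U$ at depth $t$, the rectangle $U\times L$ has weight at most $4\cdot2^{-t}$. Atoms cause no difficulty, because the weight omits the last point of each interval.

If $I=\emptyset$, then $g_\tau(r,\cdot)$ is the same for all $r\in\mathcal A$, so one member suffices as a test.

If $I=\{1\}$, then $g_\tau(r,v)=\mathbf 1[v_1<r_1]$. For each leaf $U$, test a member of $\mathcal A$ whose first coordinate is smallest among those in $U$. The error is at most $\delta$. The case $I=\{2\}$ is symmetric.

*The case $I=\{1,2\}$.* Write $Q(x)=\mathbf 1[v_1<x_1,\,v_2<x_2]$. This equals $g_\tau(x,v)$ when $x_1,x_2\ge\tau$.

For a node $U$ at depth $t$, let $U^+$ be its parent, with the root its own parent. Partition $L$ by cumulative mass into $O(2^{d-t})$ intervals $V$ such that each $U^+\times V$ has weight at most $\delta$.

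Given $r\in\mathcal A$, let $U_t$ be the depth-$t$ node containing $r_1$. Let $V_t$ be the interval of its partition containing $r_2$. Let $a_t$ be the smallest first coordinate in $\mathcal A\cap(U_t\times V_t)$, and set $a_{-1}=0$. The rectangles
$$K_0=U_0\times V_0,\qquad K_t=U_{t-1}\times(V_{t-1}\cup V_t)\quad(t\ge1)$$
have weight at most $2\delta$, because $V_{t-1}$ and $V_t$ share the point $r_2$. We have
$$Q(r)\ge Q(a_d,r_2)=\sum_{t=0}^d\big[Q(a_t,r_2)-Q(a_{t-1},r_2)\big],$$
and the inequality loses at most $\delta$ in expectation.

In the $t$th bracket, replace $r_2$ by the smallest second coordinate in $\mathcal A\cap K_t$ if $a_t\ge a_{t-1}$, and by the largest otherwise. This cannot increase the bracket for any $v$, and it lowers its expectation by at most $2\delta$. The total error is at most $(2d+3)\delta\le\kappa\delta$.

Since $Q(0,\cdot)=0$, there remain $2d+1$ terms. Each takes its two coordinates from members of $\mathcal A\cap K_t$. Both coordinates are therefore at least $\tau$, and by (7) the gap is at most $4\kappa\delta+4\delta$.

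Finally, the tests in bracket $t$ are determined by $(U_t,V_{t-1},V_t)$, or by $V_0$ when $t=0$. Two partitions of a line into $O(2^{d-t})$ intervals have $O(2^{d-t})$ intersecting pairs. There are at most $2^t$ nodes at depth $t$, so the total number of tests is $O(d2^d)=O(s/\delta)$. ∎
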